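\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\Near}{\mathcal{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Cl}{C_{\mathrm{loc}}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\eps}{\varepsilon}

\title{Finding the Graph of Epidemic Cascades at Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to first order, how many epidemic cascades must be observed to find the graph on which they spread. The graph is a random $d$-regular graph on $n$ nodes. The epidemic may follow {\em any} causal SIR rule that treats all nodes alike, subject to a first moment bound on transition times. No correlation decay is assumed.

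The answer is $m^*=d\log n/(2\Gamma)$, where $\Gamma$ is the directed information that a node receives from its neighbors during one cascade. From $(1+\eps)m^*$ cascades, a single estimator that is not told the rule finds all but a vanishing fraction of the edges. From $(1-\eps)m^*$ cascades, no estimator finds a positive fraction of them, even if it is told the rule. A random super-graph of degree $D=n^\beta$ replaces $\log n$ by $\log D$.

We also find the exact threshold for tests that inspect a bounded number of nodes, and attain it in polynomial time. It is always below $2m^*$. For independent cascades it is strictly above $m^*$, so there is a range in which the data determine almost the whole graph although no such test can verify a neighborhood.
\end{abstract}

\section{Introduction}

When something spreads through a population, the record of who was reached and when is usually easier to obtain than the network that carried it. The mechanism of spread varies with the application: \\
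{\em (a) diseases and malware:} each infected contact may give an independent chance of transmission; \\
{\em (b) opinions and products:} a person may act only after several acquaintances have done so; \\
{\em (c) infrastructure:} whether a component fails may depend on the whole history of those around it. \\
In practice the mechanism is often no better known than the network.

{\bf Structure Learning:} Netrapalli and Sanghavi \cite{NS} asked how many cascades are needed to find the network, and gave upper and lower bounds for independent cascades with correlation decay. They also introduced a general class of causal SIR epidemics. For this class they proved an entropy lower bound, and showed that the Markov graph of the infection times is the moralized network. They suggested that the moralized graph might be learnable when the model is unknown, and called for a theory of graph learning that makes use of time and causality.

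We give such a theory for homogeneous epidemics on random regular graphs. Such a graph has entropy about $\frac d2\log n$ per node. We show that each cascade removes $\Gamma$ of this entropy per node, where $\Gamma$ is a directed information, and that this rate does not diminish until the entropy is exhausted. Almost no edge can be identified before that moment, and almost every edge can be identified after it. Ignorance of the mechanism costs nothing to first order.

\subsection{Summary of Our Results}

Let $\Gamma$ be the directed information into a node from all $d$ of its neighbors, and $\Gamma_1$ that from one neighbor (see Section \ref{sec:model}). Put
\begin{equation}\label{eq:C}
C:=\frac{2\Gamma}{d},\qquad \Cl:=\frac{\Gamma+(d-2)\Gamma_1}{d-1}.
\end{equation}

{\bf (a) Maximum Likelihood:} Maximizing the likelihood over both the graph and the rule recovers almost all edges from $(1+\eps)\log n/C$ cascades (Theorem \ref{thm:ml}).

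{\bf (b) Local algorithm:} A polynomial-time algorithm recovers almost all neighborhoods from $(1+\eps)\log n/\Cl$ cascades (Theorem \ref{thm:local}).

{\bf (c) Lower bounds:} With $(1-\eps)\log n/C$ cascades, every estimator misses almost all edges (Theorem \ref{thm:nothing}). With $(1-\eps)\log n/\Cl$ cascades, false neighborhoods of any bounded size exist whose data look like those of a true one (Theorem \ref{thm:decoy}).

{\bf (d) Markov structure:} We always have $C/2<\Cl\le C$. The difference $C-\Cl$ is proportional to the conditional dependence that the edges added by moralization represent (Proposition \ref{prop:gap}).

The main difficulty lies between the two thresholds. There, false neighborhoods fail only because they cannot be assembled into a whole graph. The $n$ constraints that a false graph must meet all reuse the same $n$ rows of data, so they are far from independent. We avoid moment computations for these constraints by proving an entropy inequality (Theorem \ref{thm:entropy}), from which both sides of the threshold follow.

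\subsection{Related Work}

\noindent{\bf Learning graphs from cascades:} In \cite{NS}, $O(d^2\log n)$ infections of a node suffice under correlation decay. Abrahao et al.\ \cite{ACKP} obtained $\mathrm{poly}(d)\log n$ cascades for a continuous-time model without that assumption. Further bounds hold under incoherence \cite{DGSS} or restricted eigenvalue conditions \cite{PH}, and for noisy times \cite{HC}. These papers allow more general graphs than we do, but they fix a parametric family of epidemics and determine orders of magnitude. Directed information is due to Massey \cite{Massey}, and Quinn, Kiyavash and Coleman \cite{QKC} used it to characterize and estimate graphs of causal processes. To our knowledge, the exact threshold for our problem was not known even for independent cascades.

\noindent{\bf Sharp thresholds in inference:} All-or-nothing transitions are known for sparse regression \cite{RXZ}, planted subgraphs \cite{MNSSZ} and hidden weighted graphs \cite{HL}; planted regular graphs are studied in \cite{GSXY}. In these graph models every pair of nodes carries its own independent observation, which is the feature that cascades lack.

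\noindent{\bf Borrowed tools:} We use minimum entropy decoding and the method of types \cite{CK}, a partition statistic from secret key agreement \cite{CN}, and soft covering \cite{Cuff}. Our treatment of the super-graph adapts the planting argument of \cite{MNSSZ}. Lemma \ref{lem:erasure} is a relative of Montanari's decorrelation lemma \cite{Montanari}.

\section{System Model}\label{sec:model}

{\bf Graph:} Fix $d\ge3$, let $n\to\infty$ with $dn$ even, and put $N=dn/2$. The graph $G$ is uniform on the set $\G$ of simple undirected $d$-regular graphs on $V=[n]$. We identify a graph with its edge set and write $\partial v$ for the neighbors of $v$. We use two standard facts \cite{Bollobas}: $|\G|=n^Ne^{O(n)}$, and for fixed $r$ the expected number of nodes whose ball of radius $r$ does not induce a tree is $O(1)$.

{\bf General SIR epidemics:} Node $v$ has a state $X_v(t)\in\{0,1,2\}$ (susceptible, infected, resistant), which never decreases. A {\em rule} $\kappa$ consists of a law for the initial states, which are i.i.d., and of kernels $\kappa_t$ for $t\ge1$. Given the past, the nodes update independently, and $X_v(t)$ has law
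\[
\kappa_t\big(\,\cdot\mid X_v(<t),\,(X_w(<t))_{w\in\partial v}\big),
\]
where $\kappa_t$ is symmetric in the $d$ neighbors. This is the homogeneous case of the model in \cite[Section 6]{NS}, with independent seeds. The rule does not depend on $n$.

The trajectory $X_v$ is equivalent to the pair of times at which the state first reaches at least $1$ and at least $2$. Our only further assumption is that each of these times $T$ satisfies
\begin{equation}\label{eq:tail}
\E\big[T\,\mathbf 1_{\{T<\infty\}}\big]\le M_0
\end{equation}
for a constant $M_0$, at every node of every finite $d$-regular graph. The bound passes to the infinite $d$-regular tree $\T$ by local approximation. It holds for any epidemic stopped at a fixed time, and for all independent cascades (Section \ref{sec:examples}). It is used only through the next lemma.

\begin{lemma}\label{lem:tail}
There are finite numbers $\zeta_\tau\to0$ such that $H(X_v\mid X_v(\le\tau))\le\zeta_\tau$ on every fixed or random $d$-regular graph, and on $\T$.
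\end{lemma}

{\bf Observation model:} We see the trajectories $\X=(X^u_v)$ of all nodes $v$ in cascades $u=1,\dots,m$, which are independent given $G$. The data of one node form its {\em row}.

{\bf (possible) Super-graph information:} Fix $\beta\in(0,1]$ and let $D=n^\beta$. We are given a graph $\mS\supseteq G$ that contains each other pair independently with probability $D/n$. The case $D=n$ means that there is no side information.

{\bf Directed information:} Run one cascade on $\T$, with root $o$ and neighbors $1,\dots,d$. For $0\le k\le d$ let
\[
h_\tau(k):=\sum_{t=0}^\tau H\big(X_o(t)\mid X_o(<t),X_1(<t),\dots,X_k(<t)\big),\qquad g_\tau(k):=h_\tau(0)-h_\tau(k).
\]
Thus $g_\tau(k)$ measures how much the past of $k$ neighbors helps to predict the root. It is nondecreasing in $\tau$ and at most $H(X_o)<\infty$. Define
\[
\Gamma:=\lim_{\tau\to\infty} g_\tau(d),\qquad \Gamma_1:=\lim_{\tau\to\infty} g_\tau(1),\qquad m^*:=\frac{\log D}{C}=\frac{d\log D}{2\Gamma}.
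\]
If $\Gamma=0$ the data are independent of the graph (Lemma \ref{lem:first}), so we assume $\Gamma>0$. Logarithms are natural unless a base is shown, and $\eps>0$ is fixed.

\section{Maximum Likelihood}

Given a candidate graph $G'$, pool the $nm$ pairs consisting of a node and a cascade. Let $\widehat H_t(G')$ be the empirical conditional entropy of the node's state at time $t$, given its own history and the multiset of histories of its $G'$-neighbors before time $t$. For fixed $G'$ the likelihood is maximized by the rule made of the empirical frequencies. The maximal log-likelihood of the data up to time $\tau$ is $-nm\sum_{t\le\tau}\widehat H_t(G')$. This leads to the following estimator.

\begin{algorithm}[h]
\caption{ML over Graphs and Rules}\label{alg:ml}
\begin{algorithmic}[1]
\STATE Set $\tau=\lceil\log n\rceil$.
\STATE Output a $d$-regular graph $\widehat G\subseteq\mS$ that minimizes $\sum_{t\le\tau}\widehat H_t(\widehat G)$.
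\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ml}
For every rule as above, if $m\ge(1+\eps)m^*$ then Algorithm \ref{alg:ml} satisfies $\E|\widehat G\,\triangle\,G|=o(n)$.
\end{theorem}

The proof is in Appendix \ref{app:ml}.

\noindent{\bf Remarks:}

{\em (a)} The estimator has no tuning parameter and is the same for all rules. It finds the network itself, without the extra edges of the moralized graph.

{\em (b)} It is an exhaustive search, and we make no claim that it is efficient.

{\em (c)} If the process is observed for a fixed number of steps, and $\tau$ is set to that number, all our proofs apply to any finite state space. This covers SIS epidemics and voter models, for example.

\section{Local Algorithm}

We next give an efficient algorithm that treats one node at a time and needs no super-graph. It has three parameters: a horizon $\tau$, a size $k$ and a threshold $\eta$. For a set $A$ of nodes, let $\widehat H(A)$ be the entropy of the empirical law of $X_A(\le\tau)$ over the $m$ cascades. Call a set $W$ of $k$ nodes {\em cohesive} if every partition of it into $r\ge2$ parts $A_1,\dots,A_r$ satisfies
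\begin{equation}\label{eq:cohesive}
\sum_{i=1}^r\widehat H(A_i)-\widehat H(W)\ \ge\ (r-1)\eta .
\end{equation}

\begin{algorithm}[h]
\caption{Local Algorithm for Node $v$}\label{alg:local}
\begin{algorithmic}[1]
\STATE Take as candidates all nodes $w\neq v$ that lie in a cohesive set together with $v$.
\STATE Output a set $B$ of $d$ candidates that minimizes the empirical value of
\[
\textstyle\sum_{t\le\tau}H\big(X_v(t)\mid X_v(<t),X_B(<t)\big).
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:local}
For every rule and $\eps>0$ there are $\tau,k,\eta$ with the following property. Let $m\ge(1+\eps)\log n/\Cl$. Let $G$ be any $d$-regular graph on $n$ nodes, and $v$ a node whose ball of radius $k+\tau$ induces a tree. Then Algorithm \ref{alg:local} runs in time $O(mn^{k-1})$ and outputs $\partial v$ with probability $1-o(1)$, uniformly in $G$ and $v$.
\end{theorem}

The proof is in Appendix \ref{app:local}.

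\section{Lower Bounds}

We begin with the inequality on which the threshold $m^*$ rests. It says that, below $\log n/C$ cascades, the rows have almost as much entropy as independent rows. Moreover, naming true edges costs a further $\log n-mC$ per edge, however those edges are selected.

\begin{theorem}\label{thm:entropy}
Let $m\le\log n/C$, and let $F\subseteq G$ be a random set of edges with arbitrary dependence on $G$ and $\X$. Then, uniformly in $m$ and $F$,
\[
H(\X,F)\ \ge\ nm\,H(X_o)+(\log n-mC)\,\E|F|-o(n\log n).
\]
\end{theorem}

The proof is in Appendix \ref{app:entropy}.

\begin{theorem}\label{thm:nothing}
For all $m$,
\begin{equation}\label{eq:equivocation}
H(G\mid\X,\mS)=N\max\{\log D-mC,\,0\}+o(n\log n).
\end{equation}
If $m\le(1-\eps)m^*$, then every estimator $\widehat G$ that outputs at most $N$ pairs has $\E|\widehat G\cap G|=o(n)$, even if it knows the rule.
\end{theorem}

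\begin{proof}
The left side of \eqref{eq:equivocation} is nonincreasing in $m$, so we may assume $m\le m^*$. Almost every node has a tree around it. Hence Lemma \ref{lem:tail}, with subadditivity in the first case and the chain rule over time in the second, gives
\[
H(\X)\le nm\,(H(X_o)+o(1)),\qquad H(\X\mid G)=nm\,(H(X_o)-\Gamma+o(1)).
\]
Theorem \ref{thm:entropy} with $F=\emptyset$ shows that the first bound is tight up to $o(n\log n)$. Since $n\Gamma=NC$, we obtain
\begin{align}
H(G\mid\X)&=N(\log n-mC)+o(n\log n),\label{eq:HG}\\
H(F\mid\X)&\ge(\log n-mC)\,\E|F|-o(n\log n)\quad\text{for every random }F\subseteq G.\label{eq:HF}
\end{align}

Let $\nu$ be the posterior law of $G$ given $\X$, and let $\nu[F]$ be its mass on graphs containing $F$. Put $\rho=D/n$, $\lambda=\log D-mC\ge0$ and
\[
W_\lambda:=\rho^{-N}\sum_{G'\subseteq\mS}\nu(G')\,e^{\lambda|G\cap G'|}.
\]
Define $W_0$ in the same way with $0$ in place of $\lambda$. Given $\X$, it is the density of $\mS$ with respect to the Erd\H os--R\'enyi law of parameter $\rho$. Therefore $\E\log W_0\ge0$, and Bayes' rule gives
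\begin{equation}\label{eq:bayes}
H(G\mid\X,\mS)=H(G\mid\X)+N\log\rho+\E\log W_0 .
\end{equation}
Averaging over $\mS$,
\[
\E[W_\lambda\mid G,\X]=\sum_{G'}\nu(G')\,e^{(\log n-mC)|G\cap G'|}\le2^N\max_{F\subseteq G}\ \nu[F]\,e^{(\log n-mC)|F|}.
\]
Let $F$ attain the maximum. As $2^{-N}\nu[\cdot]$ is a probability distribution on edge sets, $H(F\mid\X)\le N\log2-\E\log\nu[F]$. Together with \eqref{eq:HF} and Jensen's inequality, this shows $\E\log W_\lambda\le o(n\log n)$.

Let $p_e=\PP[e\in G\mid\X,\mS]$. The ratio $W_\lambda/W_0$ is the average of $e^{\lambda|G\cap G'|}$ when $G'$ is drawn from the posterior given $(\X,\mS)$. By Jensen's inequality again,
\[
\E\log W_0+\lambda\,\E\sum_ep_e^2\ \le\ \E\log W_\lambda\ \le\ o(n\log n).
\]
Both terms on the left are nonnegative. The bound on the first gives \eqref{eq:equivocation}, by \eqref{eq:HG} and \eqref{eq:bayes}. If $m\le(1-\eps)m^*$ then $\lambda\ge\eps\beta\log n$, so $\E\sum_ep_e^2=o(n)$. Finally $\E|\widehat G\cap G|=\E\sum_{e\in\widehat G}p_e\le(N\,\E\sum_ep_e^2)^{1/2}=o(n)$.
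\end{proof}

Our second lower bound concerns tests that inspect boundedly many nodes for a bounded time. It shows that Theorem \ref{thm:local} cannot be improved by a better choice of test.

\begin{theorem}\label{thm:decoy}
Fix $\tau\ge1$ and a finite subtree $W\ni o$ of $\T$, and let $m\le(1-\eps)\log n/\Cl$. Let $G$ be a $d$-regular graph in which at least $n/2$ nodes, including $v$, have balls of radius $\tau$ that induce trees. Then there is a random injection $\phi:W\to V$, depending on $G$ and the data, such that \\
{\em (a)} $\phi(o)=v$, and no two nodes of $\phi(W)$ are adjacent; \\
{\em (b)} up to time $\tau$, the law of the rows of $(\phi(w))_{w\in W}$ is within total variation distance $o(1)$ of the law of the rows of $W$ in $m$ cascades on $\T$.
\end{theorem}

So a test that accepts a true copy of $W$ with probability $a$ also accepts some entirely false copy rooted at $v$ with probability at least $a-o(1)$.

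\begin{proof}
Greedily choose $\Omega(n)$ of the given nodes, including $v$, at mutual distances above $2\tau$. Their rows up to time $\tau$ are i.i.d. From those other than $v$ form disjoint pools of equal size $\Omega(n)$, one for each $w\in W\setminus\{o\}$. Consider the maps $\phi$ that send $o$ to $v$ and every other $w$ into its pool.

For $A\subseteq W$, let $L_A$ be the density of the law of the rows of $A$ on $\T$ with respect to independent rows. By Lemma \ref{lem:tc} in the appendix, under the law on $\T$ the variable $\log L_A$ is a sum of $m$ bounded i.i.d.\ terms of mean at most $(|A|-1)\Cl$. So under that law the event
\[
\mathcal E:=\big\{L_A\le n^{(1-\eps/2)(|A|-1)}\text{ for all }A\text{ with }o\in A\subseteq W\big\}
\]
has probability $1-o(1)$. Let $L(\phi)$ and $\widetilde L(\phi)$ be $L_W$ and $L_W\mathbf 1_{\mathcal E}$ evaluated on the rows selected by $\phi$. Then $\E L(\phi)=1$ and $\E\widetilde L(\phi)=1-o(1)$.

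If $\phi$ and $\phi'$ agree exactly on $A$, conditioning on their common rows gives
\[
\E\,\widetilde L(\phi)\widetilde L(\phi')\le n^{(1-\eps/2)(|A|-1)}.
\]
The fraction of such pairs is at most $1$ if $A=\{o\}$, and $O(n^{-(|A|-1)})$ otherwise. So the average of $\widetilde L$ over $\phi$ has second moment at most $1+o(1)$. It follows that the average $\overline L$ of $L$ satisfies $\E|\overline L-1|\to0$.

Now choose $\phi$ with probability proportional to $L(\phi)$, arbitrarily if $\overline L=0$. Compare this with first choosing $\phi$ uniformly and then reweighting the law of the rows by $L(\phi)$. The two joint laws are at total variation distance $\frac12\E|\overline L-1|$. Under the second, the selected rows have exactly their law on $\T$.
\end{proof}

\section{Markov Graphs and Causality}

Conditioning on the trajectory of a node can make its neighbors dependent, since they are competing explanations of its infection. This is why the Markov graph in \cite{NS} joins them. The same dependence accounts exactly for the gap between our two thresholds.

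\begin{prop}\label{prop:gap}
On $\T$,
\[
C-\Cl=\frac{d-2}{d(d-1)}\Big(\sum_{i=1}^dH(X_i\mid X_o)-H(X_1,\dots,X_d\mid X_o)\Big).
\]
Hence $\frac{d}{2(d-1)}C\le\Cl\le C$, and $\Cl=C$ if and only if $X_1,\dots,X_d$ are independent given $X_o$.
\end{prop}

\begin{proof}
By \eqref{eq:C}, $C-\Cl=\frac{d-2}{d(d-1)}(\Gamma-d\Gamma_1)$. By Lemma \ref{lem:branch}(b) in the appendix, $g_\tau(d)-dg_\tau(1)$ equals the expression in parentheses for trajectories truncated at $\tau$. Let $\tau\to\infty$. The lower bound on $\Cl$ follows from $\Gamma_1\ge0$.
\end{proof}

\section{Examples}\label{sec:examples}

{\bf Independent cascades:} Each node is a seed with probability $p_{init}\in(0,1)$. An infected node is active for one step, in which it infects each susceptible neighbor with probability $p\in(0,1]$. If the transmission coins are tossed in advance, a node's infection time is its distance from the seeds along successful edges. This distance can equal $t$ only if the nodes at smaller distance, of which there are at least $t$, are not seeds. So $\PP[T=t]\le(1-p_{init})^t$, and \eqref{eq:tail} holds for every $p$.

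Hold the root of $\T$ susceptible. Let $a_t$ be the probability that a given neighbor is infected at time $t$, and $\theta_t$ the probability that no transmission from it has arrived by time $t$. Then $\theta_0=1$, $a_0=p_{init}$ and
\[
\theta_{t+1}=\theta_t-pa_t,\qquad a_{t+1}=(1-p_{init})\big(\theta_t^{d-1}-\theta_{t+1}^{d-1}\big).
\]
In the actual epidemic the root is susceptible at time $t$ with probability $(1-p_{init})\theta_t^d$, and it then has $J_t\sim\mathrm{Bin}(d,a_t/\theta_t)$ active neighbors. With $H_2$ the binary entropy function,
\[
\Gamma=(1-p_{init})\sum_{t\ge0}\theta_t^d\Big[H_2\big(\E(1-p)^{J_t}\big)-\E H_2\big((1-p)^{J_t}\big)\Big].
\]
Given that the root is infected at time $1$, each neighbor can be a non-seed, but they cannot all be. So $\Cl<C$ for all parameters.

{\bf Parity:} Let $p_{init}=\frac12$, let a susceptible node be infected at time $1$ exactly when an odd number of its neighbors are seeds, and stop there. Then $\Gamma=\frac12\log2$ and $\Gamma_1=0$. The two thresholds are $d\log_2n$ and $2(d-1)\log_2n$, which is the largest ratio that Proposition \ref{prop:gap} allows.

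\section{Summary and Discussion}

For homogeneous causal epidemics on random regular graphs, one directed information determines the number of cascades needed to find the graph, whether or not the rule is known. Several questions remain open.

{\bf Computation:} We do not know whether any polynomial-time algorithm succeeds between $\log n/C$ and $\log n/\Cl$. Theorem \ref{thm:decoy} excludes verification by bounded tests, but it is not a hardness result for general algorithms.

{\bf Exact recovery:} Our estimators may get $o(n)$ edges wrong. Finding every edge should be governed by large deviations, and may need a larger constant.

{\bf Other networks:} Regularity and homogeneity give every edge the same worth $C$. With unequal degrees or edge strengths we expect the graph to be revealed in stages. The case of a vanishing seed probability is also not covered.

\begin{thebibliography}{99}

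\bibitem{ACKP} B.~Abrahao, F.~Chierichetti, R.~Kleinberg, and A.~Panconesi. Trace complexity of network inference. In {\em Proc. KDD}, 2013.

\bibitem{Bollobas} B.~Bollob\'as. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. {\em European J. Combin.}, 1:311--316, 1980.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner. {\em Information Theory: Coding Theorems for Discrete Memoryless Systems}. Cambridge University Press, second edition, 2011.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan. Secrecy capacities for multiple terminals. {\em IEEE Trans. Inform. Theory}, 50, 2004.

\bibitem{Cuff} P.~Cuff. Distributed channel synthesis. {\em IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem{DGSS} H.~Daneshmand, M.~Gomez-Rodriguez, L.~Song, and B.~Sch\"olkopf. Estimating diffusion network structures: recovery conditions, sample complexity and soft-thresholding algorithm. In {\em Proc. ICML}, 2014.

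\bibitem{GSXY} J.~Gaudio, C.~Sandon, J.~Xu, and D.~Yang. Phase transitions in planted $k$-factor recovery. arXiv:2503.08984.

\bibitem{HC} J.~Hoffmann and C.~Caramanis. Learning graphs from noisy epidemic cascades. arXiv:1903.02650.

\bibitem{HL} Z.~Hou and J.~Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.

\bibitem{Massey} J.~L. Massey. Causality, feedback and directed information. In {\em Proc. ISITA}, 1990.

\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. {\em European Trans. Telecommunications}, 19, 2008.

\bibitem{MNSSZ} E.~Mossel, J.~Niles-Weed, Y.~Sohn, N.~Sun, and I.~Zadik. Sharp thresholds in inference of planted subgraphs. arXiv:2302.14830.

\bibitem{NS} P.~Netrapalli and S.~Sanghavi. Finding the graph of epidemic cascades. arXiv:1202.1779, 2012.

\bibitem{PH} J.~Pouget-Abadie and T.~Horel. Inferring graphs from cascades: a sparse recovery framework. In {\em Proc. ICML}, 2015.

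\bibitem{QKC} C.~J. Quinn, N.~Kiyavash, and T.~P. Coleman. Directed information graphs. {\em IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem{RXZ} G.~Reeves, J.~Xu, and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. In {\em Proc. COLT}, 2019.

\end{thebibliography}

\appendix

\section{Directed Information}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
The trajectory is determined by $X_v(\le\tau)$ and the two variables $T\mathbf 1_{\{\tau<T<\infty\}}$. Each has mean at most $M_0$ and is nonzero with probability $q\le M_0/(\tau+1)$. A positive integer variable of mean $a$ has entropy at most $\log(ea)$. So each has entropy at most $H_2(q)+q\log(eM_0/q)$, which tends to $0$ with $q$.
\end{proof}

For the next two lemmas fix $\tau\ge1$, truncate all trajectories at $\tau$, and write $h,g$ for $h_\tau,g_\tau$. Put $R=2\tau+1$. A node $v$ is {\em tree-like} if its ball of radius $R$ induces a tree. For such $v$ and $B\subseteq\partial v$, the {\em shadow} $\Sh(v,B)$ consists of the nodes of this ball that are reached from $v$ through a neighbor outside $B$, including those neighbors.

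\begin{lemma}\label{lem:branch}
{\em (a)} There are kernels $p_{t,k}$, depending only on the rule, with the following property. Let $v$ be tree-like, $B\subseteq\partial v$, $|B|=k$ and $t\le\tau$. Given $X_v(<t)$ and the histories up to and including time $t$ of all nodes outside $\Sh(v,B)\cup\{v\}$, the law of $X_v(t)$ is $p_{t,k}(\cdot\mid X_v(<t),X_B(<t))$. \\
{\em (b)} There is a constant $c_0$ with $h(k)=H(X_o,X_1,\dots,X_k)-kc_0$ for $0\le k\le d$. Consequently $g$ is convex, and $g(k)\le kg(d)/d$.
\end{lemma}

\begin{proof}
Let $Q_x$ be the law of the other nodes when $v$ is forced to follow the trajectory $x$. Up to time $t$ it depends only on $x(<t)$. The probability that, up to time $t$, node $v$ follows $x$ and the others follow $y$ equals
\[
\PP[X_v(0)=x(0)]\ \prod_{s=1}^t\kappa_s\big(x(s)\mid x(<s),y_{\partial v}(<s)\big)\ \cdot\ Q_x\big(y(\le t)\big).
\]
Generate the process from independent randomness at each node. Under $Q_x$, a trajectory depends only on the randomness within distance $\tau$ in $G-v$. In $G-v$, a neighbor of $v$ is at distance at least $R>2\tau$ from every node outside its own branch of the ball. So under $Q_x$ the neighbors outside $B$ are independent of each other and of all nodes outside the shadow. Each has the law $Q_x^1$ that it has on $\T$.

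Summing over the shadow therefore gives
\[
w_{t,k}\big(x(\le t),y_B(<t)\big)\cdot Q_x\big(y_{\mathrm{out}}(\le t)\big),
\]
where $y_{\mathrm{out}}$ refers to the remaining nodes and $w_{t,k}$ depends only on the rule. The second factor does not involve $x(t)$, and summing the first over $x(t)$ gives $w_{t-1,k}$ (with $w_{-1,k}=1$). This proves (a), with $p_{t,k}=w_{t,k}/w_{t-1,k}$.

On $\T$ the same formula shows that $(X_o,X_1,\dots,X_k)$ has law $\prod_{t\le\tau}p_{t,k}\cdot\prod_{i\le k}Q^1_x(y_i)$. Taking expected logarithms gives the identity in (b), with $c_0=-\E\log Q^1_{X_o}(X_1)$. The joint entropy is concave in $k$, by submodularity and the symmetry of the neighbors. So $g$ is convex, and $g(0)=0$.
\end{proof}

For finite $A\subset\T$ let $\TC(A):=\sum_{v\in A}H(X_v)-H(X_A)$. Put $\Cl^\tau:=(g(d)+(d-2)g(1))/(d-1)$, which increases to $\Cl$ as $\tau\to\infty$.

\begin{lemma}\label{lem:tc}
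If $|A|\ge2$, then
\[
\TC(A)\ \le\ (|A|-2)\,\Cl^\tau+2g(1)\ \le\ (|A|-1)\,\Cl^\tau .
\]
The first inequality is an equality when $A$ is a subtree all of whose degrees are $1$ or $d$.
\end{lemma}

\begin{proof}
For $v\in A$ let $k_v\ge1$ be the number of branches at $v$ that meet $A$. Expand $H(X_A)$ by the chain rule, ordering first by time and then by node. By Lemma \ref{lem:branch}(a), the terms belonging to $v$ sum to at least $h(k_v)$, with equality if $A$ is connected. So $\TC(A)\le\sum_vg(k_v)$. By convexity,
\[
g(k_v)\le g(1)+(k_v-1)\,\frac{g(d)-g(1)}{d-1}.
\]
In the smallest subtree containing $A$, a node $v\in A$ has degree $k_v$ and every other node has degree at least $2$. Hence $\sum_{v\in A}(k_v-1)\le|A|-2$. This gives the first inequality, and every step is tight in the stated case. The second inequality is equivalent to $dg(1)\le g(d)$.
\end{proof}

\begin{lemma}\label{lem:first}
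Let $t_0$ be the least $t$ with $g_t(d)>0$, or $\infty$ if there is none. On every $d$-regular graph the histories $Y_v:=X_v(<t_0)$ are i.i.d., with a law $\mu$ that does not depend on the graph. If $t_0<\infty$, then for each neighbor argument there are two inputs in $(\operatorname{supp}\mu)^{d+1}$ that differ only in that argument and on which $\kappa_{t_0}$ differs.
\end{lemma}

\begin{proof}
Suppose the histories before time $t$ are i.i.d., with the same law on every graph and on $\T$; this holds for $t=1$. The inputs of $\kappa_t$ then have a product support. The time-$t$ term of $g_t(d)$ vanishes exactly when $\kappa_t$ ignores the neighbors on this support, and in that case the hypothesis passes to $t+1$. At $t_0$ the kernel depends on some neighbor argument, hence by symmetry on each.
\end{proof}

\section{Maximum Likelihood}\label{app:ml}

We first show that no rule can imitate the truth on a substantially different graph. Write $P_{\kappa,G}$ for the law of the data.

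\begin{lemma}\label{lem:separation}
For each $\gamma>0$ there is $c>0$ such that, for all $G,G'\in\G$ with $|G\triangle G'|\ge\gamma n$ and all rules $\kappa'$, the laws of one cascade up to any time $\tau\ge t_0$ satisfy
\[
\sum_x\sqrt{P_{\kappa,G}(x)P_{\kappa',G'}(x)}\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
Call such a sum the affinity of the two laws. It can only grow when data are discarded, so take $\tau=t_0$. Let $\alpha_v(Y)\le1$ be the affinity of the two conditional laws of $X_v(t_0)$ given the histories $Y$. By Cauchy--Schwarz the sum is at most $(\E\prod_v\alpha_v(Y)^2)^{1/2}$, where the $Y_v$ are i.i.d.\ with law $\mu$.

Suppose some $w$ is a neighbor of $v$ in $G$ but not in $G'$. Take the two inputs of Lemma \ref{lem:first} that differ only at $w$. Whatever the remaining histories are, $\kappa'$ gives $v$ the same law on both inputs, while $\kappa$ gives two fixed distinct laws. So $\alpha_v$ is bounded away from $1$ on at least one of them. Thus $\E\alpha_v^2\le1-c_1$, with $c_1>0$ depending only on $\kappa$.

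There are at least $\gamma n/d$ such nodes $v$. Among them we can choose $\Omega(\gamma n)$ whose closed neighborhoods in $G\cup G'$ are disjoint. The corresponding $\alpha_v$ are independent.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ml}}

{\bf Idea:} By \eqref{eq:equivocation}, $m^*$ cascades leave only $e^{o(n\log n)}$ serious competitors, and the other cascades eliminate the wrong ones. Leaving out each block of cascades in turn shows that the maximizer is one of these competitors.

Truncate the data at $\tau=\lceil\log n\rceil$. A node has $O(\tau^2)$ possible trajectories, so a rule has $O(\tau^{2d+3})$ parameters. The maximizing rule consists of fractions with denominators at most $nm$. It therefore lies in a fixed set $\K$ with $\log|\K|=o(nm)$.

Fix $r$ with $(1+\eps)(1-1/r)>1$, and split the cascades into $r$ blocks whose sizes differ by at most one. For large $n$, the data $\X_{-j}$ outside block $j$ contain at least $m^*$ cascades. Applying \eqref{eq:equivocation} and Lemma \ref{lem:tail} to $\lfloor m^*\rfloor$ of them,
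\[
H(G\mid\X_{-j},\mS)\le o(n\log n)+nm^*\zeta_\tau=o(nm).
\]
Let $\theta=(\kappa',G')$ range over $\kappa'\in\K$ and $d$-regular $G'\subseteq\mS$. Let $a_j(\theta)$ be the log-likelihood ratio of $\theta$ to $(\kappa,G)$ on block $j$. Given $\mS$, the graph $G$ is uniform among the possible $G'$, so
\[
\sum_\theta\exp\Big(\sum_{i\ne j}a_i(\theta)\Big)=\frac{\sum_\theta P_\theta(\X_{-j})}{\sum_{G'}P_{\kappa,G'}(\X_{-j})}\cdot\frac1{\PP[G\mid\X_{-j},\mS]} .
\]
The first factor has mean at most $|\K|$. The logarithm of the second is nonnegative and has mean $o(nm)$. By Markov's inequality there is a deterministic positive $\xi=o(nm)$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:window}
\sum_\theta\exp\Big(\sum_{i\ne j}a_i(\theta)\Big)\le e^\xi\qquad\text{for all }j.
\end{equation}

The maximizer $\widehat\theta$ has $\sum_ia_i(\widehat\theta)\ge0$. So \eqref{eq:window} forces $a_j(\widehat\theta)\ge-\xi$ for every $j$. In particular $\widehat\theta$ lies in
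\[
\mathcal L:=\Big\{\theta:\sum_{i<r}a_i(\theta)\ge-r\xi\Big\},
\]
and \eqref{eq:window} also gives $|\mathcal L|\le e^{(r+1)\xi}$. The list $\mathcal L$ is determined by $(G,\mS,\X_{-r})$; condition on these. If $|G\triangle G'|\ge\gamma n$, then Lemma \ref{lem:separation} and Markov's inequality for $e^{a_r/2}$ give
\[
\PP[a_r(\theta)\ge-\xi]\le e^{\xi/2-cn\lfloor m/r\rfloor}.
\]
A union bound over $\mathcal L$ shows that $\PP[|\widehat G\triangle G|\ge\gamma n]\to0$ for every $\gamma>0$. \qed

\section{Local Algorithm}\label{app:local}

\subsection{Proof of Theorem \ref{thm:local}}

Put $\eta=\Cl/(1+\eps/2)$. Choose $\tau\ge t_0$ and $k=(d-1)j+2$ with $j\ge1$, so large that $\frac{k-2}{k-1}\Cl^\tau>\eta$.

{\em The true neighbors are candidates.} Let $W$ be a subtree of $G$ on $k$ nodes that contains $v$ and $\partial v$ and has all degrees $1$ or $d$. Its trajectories have the same law as on $\T$. The left side of \eqref{eq:cohesive} converges in probability to $\TC(W)-\sum_i\TC(A_i)$. By Lemma \ref{lem:tc}, this is at least $(r-1)\Cl^\tau$ if some part has two or more nodes: use the first bound for that part and the second for the others. If all parts are singletons, then $r=k$ and it is at least $(k-2)\Cl^\tau$. So $W$ is cohesive with probability $1-o(1)$.

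{\em All candidates are near $v$.} Given a set $W\ni v$ of $k$ nodes, join those at distance at most $2\tau$ in $G$, and let $A_1,\dots,A_r$ be the components. Their data are independent. For each $r$ there are $O(n^{r-1})$ such sets $W$. The left side of \eqref{eq:cohesive} is at most the relative entropy of the empirical law from any law that is a product over the parts, in particular from the true law. By the method of types, \eqref{eq:cohesive} holds with probability at most $(m+1)^{O(1)}e^{-m(r-1)\eta}$. Since $m\eta\ge\frac{1+\eps}{1+\eps/2}\log n$, with probability $1-o(1)$ no such set with $r\ge2$ is cohesive. All candidates are then within distance $2\tau k$ of $v$.

{\em The last step selects $\partial v$.} That ball has bounded size, so the empirical criterion converges for all its subsets $B$ at once. Each term $H(X_v(t)\mid X_v(<t),X_B(<t))$ is minimized by $B=\partial v$, for which it equals the entropy given the whole past. If $B$ misses a neighbor, Lemma \ref{lem:first} shows that the term $t=t_0$ is larger by at least a positive constant. The running time is that of examining $O(n^{k-1})$ sets. \qed

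\section{Lower Bounds}\label{app:entropy}

\subsection{Proof of Theorem \ref{thm:entropy}}

Fix $\tau\ge1$ and truncate $\X$ at time $\tau$. It suffices to prove
\begin{equation}\label{eq:goal}
H(\X,F)\ge nm\,h(0)+(\log n-mC)\,\E|F|-o(n\log n),
\end{equation}
since truncation can only decrease the left side and $h_\tau(0)\to H(X_o)$. Note that $m=O(\log n)$. Implied constants may depend on $d$, the rule, $\tau$ and the auxiliary parameters below, but not on $F$ or $m$.

{\bf Idea:} The data may reveal that two nodes are close in $G$ without revealing the path between them. We collect essentially all such knowledge in a set $\Phi$ of pairs, and count the $K$ directions in which a node has a partner. Each direction saves at most $mC/2$ in describing the data, but costs $\frac12\log n$ to specify. Both estimates use the same principle: only a short list of variables can influence an optimal predictor, so the nearby ones among them are already recorded in $\Phi$.

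\noindent{\bf Roadmap to the proof:}

{\bf (a)} We construct $\Phi$, extract a summary $Z$ from it, and show that short lists contain few new close pairs (Lemma \ref{lem:closure}).

{\bf (b)} We bound the number of influential variables after a small random erasure (Lemma \ref{lem:erasure}).

{\bf (c)} We bound $H(Z)$ and $H(\X\mid Z)$ from below (Lemmas \ref{lem:HZ} and \ref{lem:HX}), and add.

\subsection{A maximal set of close pairs}

Let $\Near$ be the set of unordered pairs of distinct nodes at distance at most $R=2\tau+1$ in $G$. Each node is in $O(1)$ such pairs. Among random sets $\Phi$ with $F\subseteq\Phi\subseteq\Near$, choose one that maximizes
\[
\E|\Phi|-\frac{H(\Phi\mid\X,F)}{\sqrt{\log n}} .
\]
The maximum is over conditional laws given $(G,\X,F)$, and exists by compactness. Comparing $\Phi$ with $F$, and with $\Phi\cup\Psi$ for an arbitrary random $\Psi\subseteq\Near$, gives
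\begin{equation}\label{eq:maximal}
H(\Phi\mid\X,F)=O\big(n\sqrt{\log n}\big),\qquad\E|\Psi\setminus\Phi|\le\frac{H(\Psi\mid\X,\Phi)}{\sqrt{\log n}} .
\end{equation}

Call $v$ and $w$ {\em partners} if $\{v,w\}\in\Phi$. A {\em direction} is an ordered pair $(v,w)$ with $w\in\partial v$. It is {\em marked} if $v$ is tree-like and has a partner in the branch of its ball through $w$. Let $B_v$ be the set of $w$ with $(v,w)$ marked, and put $k_v=|B_v|$ and $K=\sum_vk_v$. Since $F\subseteq\Phi$,
\begin{equation}\label{eq:K}
\E K\ge2\,\E|F|-O(1).
\end{equation}

For each marked direction $(v,w)$, take the path from $v$ to a nearest partner in that branch. Every such path has length at most $R$, and has an endpoint that is a partner of none of its interior nodes. Say that a path {\em covers} the two directions that point into it from its endpoints. Choose a minimal subfamily of these paths that covers all marked directions. It has at least $K/2$ members. By minimality each member covers a direction that no other member covers; orient it to start in that direction. The family then has the following property.

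\begin{quote}
$(\ast)$ If another path uses the first edge of a path starting at $a$, then $a$ is an interior node of that other path. Hence $a$ and one of the other path's endpoints form a pair in $\Near\setminus\Phi$.
\end{quote}

At most $d$ paths start at any node $a$. Give them distinct indices $i=(a,j)\in V\times[d]$. Let $Z_i$ be the last node of path $i$, or a blank if the index is unused, and let $Z=(Z_i)$. Each $Z_{(a,j)}$ is blank or a partner of $a$. So $Z$ has $e^{O(n)}$ possible values given $\Phi$, and also $e^{O(n)}$ possible values given $G$. By \eqref{eq:maximal},
\begin{equation}\label{eq:cheap}
H(Z\mid\X,F)=o(n\log n).
\end{equation}

\begin{lemma}\label{lem:closure}
Let $U$ be a random variable with $H(U)=O(n)$. Let $\Lambda$ be a set of pairs determined by $(\X,Z,U)$, with $\E|\Lambda|=O(n\log n)$. Then $\E|(\Lambda\cap\Near)\setminus\Phi|=o(n)$.
\end{lemma}

\begin{proof}
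The set $\Psi=\Lambda\cap\Near$ has at most $cn$ elements, for a constant $c$. For $0<x\le1$, the number of subsets of $\Lambda$ of size at most $cn$ is at most $x^{-cn}(1+x)^{|\Lambda|}$. Taking $x=1/\log n$ gives $H(\Psi\mid\Lambda)=O(n\log\log n)$. Also $H(\Lambda\mid\X,\Phi)=O(n)$. Now apply \eqref{eq:maximal}.
\end{proof}

\subsection{Influence after erasure}

Consider finite sets of {\em sources} $l$ and {\em targets} $\alpha$. Each target comes with finite-valued random variables: a variable $W_\alpha$ to be predicted, a variable $Y_\alpha$ that is always available, and a variable $Y_{\alpha,l}$ supplied by each source $l$. For a set $U$ of sources, let $q_\alpha(U)$ be the conditional probability of the realized value of $W_\alpha$, given $Y_\alpha$ and $(Y_{\alpha,l})_{l\in U}$.

Fix $\eta>0$ and $\delta\in(0,\frac12)$. A source $l\in U$ is {\em pivotal} for $\alpha$ at $U$ if
\[
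q_\alpha(U)>(1+\eta)\,q_\alpha(U\setminus\{l\}).
\]
Put $c_\eta=\log(1+\eta)-\frac{\eta}{1+\eta}>0$.

\begin{lemma}\label{lem:erasure}
There is $s\in[1-2\delta,1-\delta]$ such that the following hold when $U$ contains each source with probability $s$, independently of everything else. \\
{\em (a)} The expected number of pivotal pairs $(\alpha,l)$ at $U$ is at most $\sum_\alpha H(W_\alpha)/(\delta c_\eta)$. \\
{\em (b)} Take a group of $M$ targets, and let $q(U)$ be the product of their $q_\alpha(U)$. Let $S$ be a random set of at most $L$ sources and $b$ a positive random number, with $U$ independent of these and of the variables above jointly. Then
\begin{align*}
\PP\big[q(U)>(1+\eta)^{LM}b\big]\ \le\ &L\delta^{-L}\,\PP\big[\text{some $l\in S$ is pivotal at $U$ for a target in the group}\big]\\
&+\delta^{-L}\,\PP\big[U\cap S=\emptyset,\ q(U)>b\big].
\end{align*}
\end{lemma}

\begin{proof}
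(a) The polynomial $\psi(s)=-\sum_\alpha\E\log q_\alpha(U)$ lies between $0$ and $\sum_\alpha H(W_\alpha)$ on $[0,1]$. Differentiating,
\[
-\psi'(s)=\sum_{\alpha,l}\E\log r_{\alpha,l},\qquad r_{\alpha,l}:=\frac{q_\alpha(U\cup\{l\})}{q_\alpha(U\setminus\{l\})}.
\]
Each of these likelihood ratios has $\E[1/r]\le1$. The function $\log r-1+1/r$ is nonnegative, and increasing for $r\ge1$. Hence
\[
\E\log r\ge\E[\log r-1+1/r]\ge c_\eta\,\PP[r>1+\eta].
\]
The mean value theorem on $[1-2\delta,1-\delta]$ supplies $s$.

(b) Delete the elements of $S$ from $U$ one at a time. On the event on the left, either some element is pivotal when it is deleted, or $q(U\setminus S)>b$. Condition on everything except $U$. For each $S'\subseteq S$, the law of $U\setminus S'$ has density at most $(1-s)^{-|S'|}\le\delta^{-L}$ with respect to the law of $U$. A union bound finishes the proof.
\end{proof}

\subsection{The two entropy estimates}

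\begin{lemma}\label{lem:HZ}
$H(Z)\ge\frac12\,\E K\,\log n-o(n\log n)$.
\end{lemma}

\begin{proof}
Fix $\delta,\eps\in(0,\frac12)$ and take $\eta=1$. Apply Lemma \ref{lem:erasure} with the indices in $V\times[d]$ as both sources and targets, each target forming its own group. We predict $Z_i$ from the variables $Z_l$ with $l\in U\setminus\{i\}$, so $i$ is never pivotal for itself. By the chain rule, and because further conditioning reduces entropy,
\begin{equation}\label{eq:HZ}
H(Z)\ge H(Z_U\mid U)\ge-\E\sum_{i\in U}\log q_i(U)=-s\,\E\sum_i\log q_i(U).
\end{equation}
For a used index $i$, let $S_i$ consist of the indices of all paths that use the first edge of path $i$, including $i$ itself, and let $b_i=n^{-1+\eps}$. These sets have size at most a constant $L$. For an unused index let $S_i=\emptyset$ and $b_i=1$. We show that both probabilities on the right of Lemma \ref{lem:erasure}(b), summed over $i$, are $o(n)$.

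{\em Pivotal sources.} Whenever $l=(a',j')$ is pivotal for $i=(a,j)$, put $\{a,a'\}$ and $\{a,Z_l\}$ in a list $\Lambda$, omitting any that is not a pair of distinct nodes. The list is determined by $(Z,U)$, and $\E|\Lambda|=O(n\log n)$ by Lemma \ref{lem:erasure}(a). If such an $l$ lies in $S_i$, then by $(\ast)$ the node $a$ belongs to a pair of $(\Lambda\cap\Near)\setminus\Phi$. Each pair accounts for at most $2d$ indices $i$. By Lemma \ref{lem:closure} the first sum is $o(n)$.

{\em Prediction after erasure.} Call $i$ {\em exposed} if $U\cap S_i=\emptyset$ and $q_i(U)>b_i$. Fix $\gamma>0$ and suppose that at least $\gamma n$ indices are exposed. Each path meets $O(1)$ others, so we can select $r=\lceil\gamma'n\rceil$ exposed paths with no common nodes, for a constant $\gamma'>0$. Delete their first edges from $G$ to get $G^-$. Every path with index in $U$ lies in $G^-$, and so does the remainder of every selected path. Then $G$ is determined by the following choices, made in order.
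\begin{itemize}
\item The graph $G^-$: at most $\binom{n^2}{N-r}\le n^{N-r}e^{n}$ possibilities.
\item The set $U$, the selected indices, and $Z_U$: $e^{O(n)}$ possibilities, since each nonblank $Z_l$ with $l\in U$ is within distance $R$ in $G^-$ of its starting node.
\item The last node $Z_i$ of each selected path: at most $n^{1-\eps}$ possibilities each, since it has conditional probability above $n^{-1+\eps}$ given $Z_U$.
\item The second node of each selected path: $O(1)$ possibilities each, since it is within distance $R$ of $Z_i$ in $G^-$.
\end{itemize}
So $G$ lies in a fixed set of at most $n^{N-\eps r}e^{O(n)}=o(|\G|)$ graphs, an event of probability $o(1)$. As $\gamma$ was arbitrary, the second sum is $o(n)$.

Thus all but an expected $o(n)$ of the used indices have $-\log q_i(U)\ge(1-\eps)\log n-L\log2$. There are at least $K/2$ used indices, and $-\log q_i(U)\ge0$ always. Insert this in \eqref{eq:HZ}, and let $\delta,\eps\to0$ after $n\to\infty$.
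\end{proof}

\begin{lemma}\label{lem:HX}
$H(\X\mid Z)\ge m\,\E\sum_vh(k_v)-o(n\log n)$.
\end{lemma}

\begin{proof}
Fix $\delta,\eps,\eta\in(0,\frac12)$. Order the entries $X^u_v(t)$ first by cascade, then by time, then by node. Apply Lemma \ref{lem:erasure} with the entries as targets and the nodes as sources. For an entry in row $v$, the variable $Z$ and the earlier entries of row $v$ are always available, and source $l$ supplies the earlier entries of row $l$. Each row is a group of $M=m(\tau+1)$ targets; call its product $q_v(U)$. By the chain rule,
\begin{equation}\label{eq:HX}
H(\X\mid Z)\ge H(\X_U\mid Z,U)=-\E\sum_{v\in U}\log q_v(U)=-s\,\E\sum_v\log q_v(U).
\end{equation}
For tree-like $v$ let $S_v=\Sh(v,B_v)$ and $b_v=n^\eps e^{-mh(k_v)}$. For other nodes let $S_v=\emptyset$ and $b_v=1$. The sets have size at most a constant $L=L(d,\tau)$. Again we show that both probabilities on the right of Lemma \ref{lem:erasure}(b) sum to $o(n)$.

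{\em Pivotal sources.} Let $\Lambda$ be the set of pairs $\{v,l\}$ such that $l$ is pivotal for an entry of row $v$. It is determined by $(\X,Z,U)$, and $\E|\Lambda|=O(nm)=O(n\log n)$. A node has no partner in an unmarked branch, so $l\in S_v$ implies $\{v,l\}\in\Near\setminus\Phi$. By Lemma \ref{lem:closure} the first sum is $o(n)$.

{\em Prediction after erasure.} For tree-like $v$ and $B\subseteq\partial v$, put
\[
p_v^B:=\prod_{u=1}^m\prod_{t=0}^\tau p_{t,|B|}\big(X^u_v(t)\mid X^u_v(<t),X^u_B(<t)\big).
\]
Given $G$, the variable $-\log p_v^B$ is a sum of $m$ bounded i.i.d.\ terms of mean $h(|B|)$. By Chebyshev's inequality, all but an expected $o(n)$ of the nodes satisfy $p_v^B\le n^{\eps/2}e^{-mh(|B|)}$ for every $B$. It remains to bound the number of tree-like $v$ with
\begin{equation}\label{eq:beat}
U\cap S_v=\emptyset\qquad\text{and}\qquad q_v(U)>n^{\eps/2}\,p_v^{B_v}.
\end{equation}
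If there are $\gamma n$ of them, then some set $V_0$ of at least $\gamma'n$ of them has all mutual distances above $2R$, for a constant $\gamma'>0$.

Condition on $G$ and $U$ only. Fix a value $z$ of $Z$ that is possible given $G$, a set $V_0$ of at least $\gamma'n$ tree-like nodes separated as above, and sets $B'_v\subseteq\partial v$ for $v\in V_0$ whose shadows avoid $U$. There are $e^{O(n)}$ such choices. Let $q^z_v$ be the product $q_v(U)$ computed with $z$ in place of $Z$, using an arbitrary probability vector whenever the conditioning event is null.

Reveal, in the order above, all entries in rows outside $\bigcup_{v\in V_0}\Sh(v,B'_v)$. These rows include $U$, $V_0$ and every $B'_v$. Consider an entry in a row $v\in V_0$. By Lemma \ref{lem:branch}(a), its law given the entries revealed so far is the kernel used in $p_v^{B'_v}$. The prediction used in $q^z_v$ is a probability vector determined by those same entries. Successive conditioning therefore gives
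\[
\E\Big[\prod_{v\in V_0}q^z_v\big/p_v^{B'_v}\ \Big|\ G,U\Big]\le1 .
\]
By Markov's inequality and a union bound over the choices, the probability that \eqref{eq:beat} holds for $\gamma n$ nodes is at most $e^{O(n)}n^{-\eps\gamma'n/2}=o(1)$. So the second sum is $o(n)$.

Thus all but an expected $o(n)$ of the nodes have
\[
-\log q_v(U)\ge mh(k_v)-\eps\log n-Lm(\tau+1)\eta ,
\]
and $-\log q_v(U)\ge0$ always. Insert this in \eqref{eq:HX}, and let $\delta,\eps,\eta\to0$ after $n\to\infty$.
\end{proof}

We can now finish. By Lemma \ref{lem:branch}(b), $h(k)\ge h(0)-kg(d)/d\ge h(0)-kC/2$. Using \eqref{eq:cheap} and Lemmas \ref{lem:HZ} and \ref{lem:HX},
\begin{align*}
H(\X,F)&\ge H(Z)+H(\X\mid Z)-H(Z\mid\X,F)\\
&\ge nm\,h(0)+\tfrac12(\log n-mC)\,\E K-o(n\log n).
\end{align*}
Since $\log n-mC\ge0$, inequality \eqref{eq:K} gives \eqref{eq:goal}. This proves Theorem \ref{thm:entropy}. \qed

\end{document}
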